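# Memory-Efficient Optimizers under Multiplicative Noise: SGD Is Nearly Minimax Optimal on High-Dimensional Quadratics below d/κ Bits of State

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Subspace Descent and related methods save memory by shrinking the optimizer state. We ask whether some rule for managing a small state can retain the speed-up of momentum. We study quadratics in dimension $d$ with condition number $\kappa$, whose stochastic gradients satisfy the strong growth condition with constant $\rho$. We assume that $C\log^3\kappa\le\rho\le d$, and that $d\ge\kappa^2$ up to logarithmic factors. Then every optimizer with $s$ bits of state and additive updates of norm at most $2^d$ needs, in the worst case,

$$\Omega\Big(\frac{\rho}{\log^3\kappa}\,\min\Big\{\kappa,\frac ds\Big\}\,\log\frac1\varepsilon\Big)$$

steps to come within $\varepsilon$ of the minimizer. The update may be any nonlinear function of the state and the current gradient. For $s\le d/\kappa$, plain SGD is therefore optimal up to a factor $O(\log^3\kappa)$, although full momentum improves $\kappa$ to $\sqrt\kappa$. On our hard instances, the threshold $d/\kappa$ is sharp up to logarithms: above it, momentum in random subspaces outperforms SGD.

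## 1 Introduction

Liang, Liu, Chen and Liu [1] showed that a Hamiltonian+descent optimizer keeps its Lyapunov function when its state is confined to a moving subspace, however that subspace moves. Since stability leaves so much freedom, they asked whether the projection can be chosen to accelerate convergence, possibly by solving an optimal control problem. The same question applies to any small state. How much faster than stateless SGD can it make an optimizer?

We answer this for states of at most $d/\kappa$ bits, on quadratics with multiplicative gradient noise. In this setting SGD takes $O(\rho\kappa\log(1/\varepsilon))$ steps and accelerated SGD takes $O(\rho\sqrt\kappa\log(\kappa/\varepsilon))$. Under the restrictions in the abstract, Theorem 4.4 shows that no optimizer with such a state improves the worst-case rate of SGD by more than $O(\log^3\kappa)$. The theorem covers every projection rule, base optimizer and adaptive step size, together with every full-rank transformation of the current gradient. If $s\le d/(\rho\kappa)$, the conclusion holds even when the state is chosen by a controller who knows the loss and all future noise.

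The hard losses have a familiar form. Their Hessian eigenvalues decay like $1/i$, and the noise covariance contains a term proportional to the Hessian. For them, $d/\kappa$ equals the trace of the normalized Hessian up to a logarithm. Theorem 5.1 shows that, for this noise, momentum in random subspaces starts to help once the subspace dimension exceeds a constant multiple of that trace.

## 2 Optimization Background

We flatten the weights into $W\in\mathbb R^d$. Vector norms are Euclidean, and $c,C$ denote absolute constants.

**Assumption 2.1.** The loss is $L(W)=\frac12\langle W-W^*,A(W-W^*)\rangle$, with $\kappa^{-1}I\preceq A\preceq I$ and $\|W^*\|\le1$. Training starts at $W_0=0$. Given the past, the stochastic gradient $G_t$ satisfies the strong growth condition
$$\mathbb E\,G_t=\nabla L(W_t),\qquad \mathbb E\|G_t\|^2\le\rho\|\nabla L(W_t)\|^2 .$$

**Example 2.2.** Let $1/\rho\le p\le1$, and let $b_t\sim\mathrm{Bernoulli}(p)$ and $\xi_t\sim N(0,I)$ be independent. The oracle
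$$G_t=\frac{b_t}{p}\Big(\nabla L(W_t)+\sqrt{\frac{p\rho-1}{\operatorname{tr}A}}\;\|\nabla L(W_t)\|\,A^{1/2}\xi_t\Big)\tag{1}$$
satisfies Assumption 2.1. We call step $t$ *active* if $b_t=1$.

**Example 2.3.** Write $x_t=W_t-W^*$. SGD with step size $1/\rho$ satisfies
$$\mathbb E\|x_{t+1}\|^2\le\|x_t\|^2-\rho^{-1}\langle x_t,Ax_t\rangle\le\big(1-\tfrac1{\rho\kappa}\big)\|x_t\|^2 .$$
It therefore needs $O(\rho\kappa\log(1/\varepsilon))$ steps.

**Momentum.** Acceleration under strong growth is due to Vaswani, Bach and Schmidt [2]. We include the standard Lyapunov argument in the form needed later.

**Lemma 2.4.** Let $F$ be $\lambda$-strongly convex and $\beta$-smooth, with minimizer $z^*$. Let $\rho'\ge1$ and $\theta=\sqrt{\lambda/\beta}/\rho'$. Consider
$$w=\frac{z+\theta v}{1+\theta},\qquad z^+=w-\frac{g}{\beta\rho'},\qquad v^+=(1-\theta)v+\theta w-\frac\theta\lambda g,\tag{2}$$
where $\mathbb Eg=\nabla F(w)$ and $\mathbb E\|g\|^2\le\rho'\|\nabla F(w)\|^2+\sigma^2$. Then $H=F(z)-F(z^*)+\frac\lambda2\|v-z^*\|^2$ satisfies
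$$\mathbb EH^+\le(1-\theta)H+\frac{\sigma^2}{\beta\rho'^2}.$$

*Proof.* Expand $\|v^+-z^*\|^2$ and use $\theta(v-w)=w-z$. Convexity between $w$ and $z$, and strong convexity between $w$ and $z^*$, give
$$F(w)-F(z^*)+\tfrac\lambda2\mathbb E\|v^+-z^*\|^2\le(1-\theta)H+\frac{\mathbb E\|g\|^2}{2\beta\rho'^2}.$$
Smoothness gives $\mathbb EF(z^+)\le F(w)-\frac{\|\nabla F(w)\|^2}{\beta\rho'}+\frac{\mathbb E\|g\|^2}{2\beta\rho'^2}$. Add the two inequalities. ∎

With $F=L$, this gives $O(\rho\sqrt\kappa\log(\kappa/\varepsilon))$ steps using full-size buffers.

## 3 Memory-Efficient Optimizers via Finite States

### 3.1 The Model

**Definition 3.1.** An *$s$-bit optimizer* is an iteration
$$W_{t+1}=W_t+\phi_t(S_t,G_t),\qquad S_{t+1}=\psi_t(S_t,G_t),\qquad S_t\in\{0,1\}^s,\tag{3}$$
with fixed $S_0$, measurable maps $\phi_t,\psi_t$, and $\|\phi_t\|\le2^d$. The maps may depend on $d,\kappa,\rho$, on the spectrum of $A$, and on an independent random seed of unlimited length. In an *advised $s$-bit optimizer*, the states are instead arbitrary functions of the loss, the seed, and all past and future noise.

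Only the state carried between steps is charged. The weights, the current gradient, the seed and all computation within a step are free. The bound $2^d$ prevents the magnitude of the weights from serving as an unbounded register.

**Example 3.2.** With finite-precision states and no decoupled weight decay on $W$, (3) includes Online Subspace Descent [1] and GaLore [3]. It also includes methods that send the full gradient directly to the weights:

- explicit discretizations of the projected Hamiltonian system of [1], with its descent term $\Phi$ and a Hamiltonian of the form $L(W)+K(S)$;
- Fira [4], APOLLO [5] and Adafactor [6];
- signed or orthogonalized gradient steps with arbitrary adaptive step sizes.

### 3.2 Obstacles to a Lower Bound

If the update is determined by the state alone, counting the possible trajectories already gives a bound of order $d/s$. The direct path from $G_t$ to the weights defeats this argument, as SGD shows.

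That path is powerful. With exact gradients, Chebyshev step sizes attain the $\sqrt\kappa$ rate on quadratics with no state at all [7]. A nonlinear optimizer can also write information into the weights and read it back through later gradients. Its effective memory is therefore not limited to $s$ bits.

We avoid tracking what the optimizer knows. To succeed, it must move a unit ball of possible errors into a ball of radius $\varepsilon$, which contracts volume by $\varepsilon^d$. We bound the contraction that any single step can produce.

## 4 Volume Meets Noise: A Backward Analysis

The argument has two parts.

- Sections 4.1–4.3 show that, on a randomly rotated quadratic, a stateless step contracts volume by at most $e^{O(d/\kappa)}$ on average, however nonlinear it is.
- Section 4.4 shows that $s$ bits of state contribute a further factor of at most $2^s$ per step.

### 4.1 A Hard Family of Quadratics

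**Assumption 4.1.** We have $\kappa\ge4$ and $0<\varepsilon\le\frac12$. For a sufficiently large constant $C$,
$$C\log^3\kappa\le\rho\le d,\qquad d\ge C\kappa^2\,\log\kappa\,\log d\,\log(1/\varepsilon).$$

Set
$$J=\lfloor\log_2\kappa\rfloor,\qquad \ell=J+1,\qquad k=\lfloor d/2^{J+1}\rfloor,\qquad n_j=2^jk,\qquad\alpha=720\,\ell .$$
Then $d/(4\kappa)\le k\le d/\kappa$. Let $d_j=n_j$ for $j<J$, and let $d_J=d-\sum_{j<J}d_j$. Thus $n_j\le d_j\le2n_j$ for every $j$.

Draw a uniformly random orthogonal decomposition $\mathbb R^d=E_0\oplus\dots\oplus E_J$ with $\dim E_j=d_j$. Write $\Pi_j$ for the projection onto $E_j$, and define
$$A=\sum_{j=0}^J2^{-j}\Pi_j,\qquad\text{so that}\qquad \ell k\le\operatorname{tr}A\le(\ell+1)k .$$
Independently, draw $W^*$ uniformly from the unit ball.

Let $\rho_0=1+\alpha^2\operatorname{tr}A/k=O(\log^3\kappa)$, and use the oracle (1) with $p=\rho_0/\rho$. Up to the known factor $1/p$, an active step reveals
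$$y_t=Ax_t+\sigma_t\,k^{-1/2}A^{1/2}\xi_t,\qquad\sigma_t=\alpha\|Ax_t\| .\tag{4}$$
At the other steps we set $y_t=0$.

The intuition for this spectrum is as follows. A gradient step of size $\eta$ reduces log-volume by about $\eta\operatorname{tr}A\approx\eta\ell k$. Its noise disturbs about $\eta\alpha k$ high-curvature directions. Because $\alpha\gg\ell$, a long step loses more than it gains, at every scale.

### 4.2 One Step Contracts Little Volume

We reveal $A$ gradually. Say that a $\sigma$-field $\mathcal F$ *exposes* $V=\bigoplus_jV_j$ if:

- each $V_j\subseteq E_j$ is an $\mathcal F$-measurable subspace;
- given $\mathcal F$, the law of $A$ is invariant under conjugation by orthogonal maps that fix $V$ pointwise.

We use a standard fact about a law that is invariant under a compact group. Conditioning on an equivariant statistic leaves it invariant under the stabilizer of the observed value.

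Define the truncated likelihood ratio
$$\Lambda(x,y)=\exp\Big(k\langle y,x\rangle-\frac k2\langle x,Ax\rangle\Big)\;\mathbf 1\Big\{\|Ax\|\le\frac1\alpha,\ \max_j\|\Pi_jy\|\le3\Big\}.$$

**Lemma 4.2.** Suppose Assumption 4.1 holds and $\mathcal F$ exposes $V$, with $\dim V_j\le k/10$ for all $j$. Given $(\mathcal F,A)$, let $y\sim N(0,A/k)$. Let $x$ be any measurable function of $\mathcal F$ and $y$. Then
$$\mathbb E[\Lambda(x,y)\mid\mathcal F]\le d^{\dim V}e^{k/10}.$$
Moreover, exposure is preserved when all the vectors $\Pi_jy$ and $\Pi_jx$ are added to $\mathcal F$ and to the respective $V_j$.

*Proof.* Work conditionally on $\mathcal F$. Write $y=y'+u$ and $x=x'+w$, with $y',x'\in V$ and $u,w\in V^\perp$. A subscript $j$ denotes projection onto $E_j$. Since $V$ is invariant under $A$, the exponent splits over $V$ and $V^\perp$. Also, $y'$ is independent of $(A,u)$.

*Step 1: the exposed part.* Maximizing over $x'$ gives
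$$k\langle y',x'\rangle-\tfrac k2\langle x',Ax'\rangle\le\tfrac12\sum_jn_j\|y'_j\|^2 .$$
The $y'_j$ are independent Gaussians with covariance $I/n_j$ on $V_j$. The exponential of the right side therefore cancels their Gaussian weights. A ball of radius 3 lies in a cube of side 6, so
$$\mathbb E\Big[e^{\frac12\sum_jn_j\|y'_j\|^2}\,\mathbf 1\{\max_j\|y_j'\|\le3\}\Big]\le\prod_j\Big(6\sqrt{\tfrac{n_j}{2\pi}}\Big)^{\dim V_j}\le d^{\dim V}.$$

Let $\Gamma=\langle u,w\rangle$. Let $\mathcal B$ be the event that $\|u_j\|\le3$ and $\|w_j\|\le2^j/\alpha$ for all $j$. It holds whenever $\Lambda\ne0$. Dropping the nonpositive term $-\frac k2\langle w,Aw\rangle$, it remains to prove
$$\mathbb E[e^{k\Gamma}\mathbf 1_{\mathcal B}\mid y']\le e^{k/10}.\tag{5}$$

*Step 2: a large exponent forces a rare event.* On $\mathcal B$ we have $\|u\|^2\le9\ell$ and $\Gamma\le3\cdot2^{J+1}/\alpha\le2^{J+1}/20$. Hence either $\Gamma\le1/20$, or
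$$2^i/20<\Gamma\le2^{i+1}/20\quad\text{for some }i\in\{0,\dots,J\}.\tag{6}$$
In case (6), $k\Gamma\le n_i/10$.

Write $w=\eta u+w^\circ$ with $w^\circ\perp u$. On $\mathcal B$, (6) gives $\eta=\Gamma/\|u\|^2>2^i/(180\ell)$. If also $\|u_i\|\ge\frac12$, then
$$\|\eta u_i+\Pi_iw^\circ\|=\|w_i\|\le\frac{2^i}{720\ell}\le\frac12\,\eta\|u_i\| .$$
Thus $\mathcal B$ and (6) imply at least one of the following events.

- (a) $\|u_i\|<\frac12$.
- (b) $\Pi_iw^\circ$ is nonzero and makes an angle of at most $30^\circ$ with the line through $u_i$.

*Step 3: both events are rare.* Let $m=d_i-\dim V_i\ge0.9\,n_i$. Since $n_i\|u_i\|^2\sim\chi^2_m$ and $\mathbb Ee^{-\chi^2_m}=3^{-m/2}$,
$$\Pr[\text{(a)}\mid y']\le e^{n_i/4}\,3^{-m/2}\le e^{-n_i/5}.$$

For (b), condition on all of $y$. This fixes $u$ and $w^\circ$, and we may assume $w^\circ\neq0$. The conditional law of $A$ is invariant under the orthogonal maps that fix $V$ and $u$. We may therefore replace $A$ by $O^\top AO$, with $O$ uniform in this group and independent of $A$.

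The angle in (b) then becomes the angle between $\Pi_iOw^\circ$ and $u_i$. Given $A$, the direction of $Ow^\circ$ is that of a standard Gaussian vector $Z$ in the orthogonal complement of $V+\mathbb Ru$. On $E_i\cap V^\perp$, the vector $\Pi_iZ$ has covariance
$$I-u_iu_i^\top/\|u\|^2 .$$
Its component along $u_i$ has variance at most 1. The other $m-1$ components are standard and independent of it. Since $\tan^230^\circ=\frac13$,
$$\Pr[\text{(b)}\mid y]\le\Pr\big[\chi^2_{m-1}\le\tfrac13\chi^2_1\big]\le\mathbb Ee^{\chi_1^2/3}\;\mathbb Ee^{-\chi^2_{m-1}}=3^{1-m/2}\le3e^{-n_i/5}.$$

Summing over $i$ and using $k\ge40$,
$$\mathbb E[e^{k\Gamma}\mathbf 1_{\mathcal B}\mid y']\le e^{k/20}+\sum_{i=0}^J4e^{n_i/10-n_i/5}\le e^{k/20}+1\le e^{k/10}.$$
This proves (5).

*Step 4: exposure.* The joint law of $(A,y)$ is invariant under orthogonal maps that fix $V$, and $(\Pi_jy)_j$ is an equivariant statistic. Condition on it. This determines $x$, and the law of $A$ remains invariant under the maps that fix $V$ and all the $\Pi_jy$. For the subgroup that also fixes $x$, the statistic $(\Pi_jx)_j$ is equivariant. Conditioning on it proves the last claim. ∎

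### 4.3 Stateless Optimizers

Let $\mathcal T$ be the event that $\|\Pi_j\xi_t\|^2\le\frac94d_j$ for all $j$ and all active $t<T$. It does not depend on the optimizer. If there are at most $n$ active steps, the Chernoff bound gives
$$\Pr[\mathcal T^c]\le n\ell e^{-k/5}.\tag{7}$$
On $\mathcal T$, (4) gives $\|\Pi_jy_t\|\le\sigma_t(1/\alpha+\frac32\sqrt2)\le3\sigma_t$.

**Proposition 4.3.** Suppose Assumption 4.1 holds and $T\le d^2$. Fix the set of active steps, of size at most $n\le\kappa\log(1/\varepsilon)$. Fix measurable maps $f_t$ with $\|f_t\|\le2^d$, and let $x_{t+1}=x_t+f_t(y_t)$. Then
$$\Pr\Big[\mathcal T\ \text{and}\ \min_{t\le T}\|x_t\|\le\varepsilon\Big]\le(T+1)\,\varepsilon^de^{kn}.$$

*Proof.* Fix $t_0\le T$. We bound the probability that $\mathcal T$ holds and $t_0$ is the first time at which $\|x_t\|\le\varepsilon$. All products below run over the active steps $t<t_0$.

*Step 1: discretize the noise levels.* Before time $t_0$,
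$$\alpha\varepsilon/\kappa\le\sigma_t\le\alpha(1+T2^d).$$
Cover this interval by a geometric grid of ratio $1+1/d$. At most $9d^2$ points are needed. Round $\sigma_t$ up to a grid point $\bar\sigma_t$.

Let $\nu_\sigma$ be the density of $N(0,\sigma^2A/k)$. The conditional density of $y_t$ is $\nu_{\sigma_t}(y_t-Ax_t)$. Pointwise, $\nu_{\sigma_t}\le(1+1/d)^d\nu_{\bar\sigma_t}\le e\,\nu_{\bar\sigma_t}$. Whenever $\max_j\|\Pi_jy_t\|\le3\sigma_t$, expanding the Gaussian exponent therefore gives
$$\nu_{\sigma_t}(y_t-Ax_t)\le e\;\nu_{\bar\sigma_t}(y_t)\;\Lambda(x_t/\bar\sigma_t,\;y_t/\bar\sigma_t).\tag{8}$$

*Step 2: reverse time.* Given $A$, the probability is an integral over $x_0$ and the active observations. For fixed observations, the map
$$x_0\longmapsto x_{t_0}=x_0+\sum_{t<t_0}f_t(y_t)$$
is a translation. We can thus integrate over $x_{t_0}$ in the ball of radius $\varepsilon$ instead.

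The density of $x_0$ is at most the reciprocal of the volume of the unit ball. Apply (8), sum over all sequences of grid points, and average over $A$. The probability is at most
$$\varepsilon^d\,(9e\,d^2)^n\ \sup_{x_{t_0},\,(\bar\sigma_t)}\ \widetilde{\mathbb E}\prod_t\Lambda(x_t/\bar\sigma_t,\;y_t/\bar\sigma_t).\tag{9}$$
Under $\widetilde{\mathbb E}$, the endpoint $x_{t_0}$ and the $\bar\sigma_t$ are deterministic, and $A$ has its original law. Given $A$, the active $y_t$ are independent with densities $\nu_{\bar\sigma_t}$. The points $x_t$ are defined backward by
$$x_t=x_{t+1}-f_t(y_t).$$

*Step 3: expose backward.* The point $x_t$ now depends only on $y_t$ and on later observations. Process the active steps in decreasing order, starting from $V=\{0\}$. After each one, expose the components of $y_t$ and $x_t$.

At every stage $\dim V_j\le2n$, and Assumption 4.1 gives $2n\ell\log d\le k/10$. The factors already processed are measurable with respect to the exposed information. By Lemma 4.2, the next factor has conditional expectation at most $d^{2n\ell}e^{k/10}\le e^{k/5}$.

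Hence (9) is at most $\varepsilon^d(9e\,d^2e^{k/5})^n\le\varepsilon^de^{kn}$. Sum over $t_0$. ∎

### 4.4 The Lower Bound for Arbitrary State Updates

**Theorem 4.4.** Suppose Assumption 4.1 holds, and draw the instance of Section 4.1, which satisfies Assumption 2.1. With probability at least $3/4$, we have $\|W_t-W^*\|>\varepsilon$ for all $t\le T$ in each of the following cases.

(i) The optimizer is any $s$-bit optimizer, and
$$T\le c\,\frac{\rho}{\log^3\kappa}\,\min\Big\{\kappa,\frac ds\Big\}\log\frac1\varepsilon .$$

(ii) The optimizer is any advised $s$-bit optimizer, and
$$T\le c\,\min\Big\{\frac{\rho\kappa}{\log^3\kappa},\frac ds\Big\}\log\frac1\varepsilon .$$

*Proof.* In both cases $T\le d^2$. Put $n=10pT$. By Markov's inequality, at most $n$ steps are active with probability at least $9/10$. Condition on such a set of active steps and on the seed.

Recall that $p=O(\log^3\kappa)/\rho$. For small $c$, both cases give $n\le\frac14\kappa\log(1/\varepsilon)$, and hence $e^{kn}\le\varepsilon^{-d/4}$.

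Next we count state sequences. In case (i), an inactive step changes the state by a fixed map. The whole sequence is therefore determined by the states that follow active steps, so there are at most $2^{sn}$ sequences. In case (ii), there are at most $2^{sT}$. For small $c$, the relevant number is at most $\varepsilon^{-d/4}$.

Each fixed sequence $(S_t)$ defines a stateless optimizer with $f_t(y)=\phi_t(S_t,y/p)$. Run all of them on the same $A$, $W^*$ and $(\xi_t)$. The actual trajectory coincides with one of these runs, however its states were chosen. By (7), Proposition 4.3 and a union bound, the probability of reaching the $\varepsilon$-ball is at most
$$\frac1{10}+n\ell e^{-k/5}+(d^2+1)\,\varepsilon^{d/2}\le\frac14 .\qquad∎$$

For $s\le d/\kappa$, part (i) matches Example 2.3 up to $O(\log^3\kappa)$, with the same dependence on $\rho$ and $\varepsilon$.

Part (ii) is tight up to logarithms for all $1\le s\le d$. SGD attains its first term. For the second, the adviser can transmit the binary digits of $W^*$ in $O((d/s)\log(d/\varepsilon))$ steps.

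## 5 Consequences for Subspace Descent

### 5.1 Can a Better Projection Rule Help?

Consider an $m\times m$ weight matrix, projections of rank $q$, and $\omega$-bit numbers. When Adam updates both the weights and the projection, Online Subspace Descent stores $5\omega qm$ bits.

Suppose Assumption 4.1 holds with $d=m^2$, and
$$q\le\frac{m}{5\omega\kappa}.$$
Within Definition 3.1, no projection rule then improves the worst-case rate of SGD by more than $O(\log^3\kappa)$. Adding a stateless full-rank term to the update does not change this. If $q\le m/(5\omega\rho\kappa)$, part (ii) gives the same conclusion when the projections solve an optimal control problem with complete knowledge of the loss.

These conditions hold for $q=o(m)$ as the width grows with the other parameters fixed. They do not cover ranks that are a fixed, sizeable fraction of the width, such as those in the main experiments of [1].

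### 5.2 How Large Must the Subspace Be?

We now show that a slightly larger state does help on the same instances. The method uses a general linear projection, as allowed in [1], and regenerates it from the seed. Proximal subproblems in random subspaces were used for memory-efficient training in [8].

> **Algorithm 1: Momentum in random subspaces.**
>
> Set $\lambda=C_0\tau/r$ for a large constant $C_0$. Set $\beta=3$, $\rho'=11\rho$ and $\theta=\sqrt{\lambda/3}/\rho'$. Repeat the following phase from the current weights $W$.
>
> 1. Draw $P\in\mathbb R^{d\times r}$ with independent $N(0,1/r)$ entries. Set $z=v=0$.
> 2. Run $\lceil5/\theta\rceil$ steps of (2) on $F(z)=L(W+Pz)+\frac\lambda2\|z\|^2$, with $g=P^\top G+\lambda w$. After each step, round $z$ and $v$ to a grid of mesh $\zeta$.
> 3. Move the weights to $W+Pz$.

The weights are moved in place between the query points $W+Pw$. Only $(z,v)$ is stored.

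**Theorem 5.1.** Suppose Assumption 2.1 holds with the oracle (1), $\operatorname{tr}A\le\tau$, $\tau\ge1$ and $\varepsilon\le\frac12$. Suppose also that
$$C\max\{\tau,\log(\kappa/\varepsilon)\}\le r\le\kappa\tau .$$
For a suitable mesh $\zeta$, Algorithm 1 uses $O(r\log(\rho\kappa r/\varepsilon))$ bits of state. With probability at least $3/4$, it reaches $\|W-W^*\|\le\varepsilon$ within
$$T=O\Big(\rho\kappa\sqrt{\tau/r}\,\log\frac\kappa\varepsilon\Big)$$
steps.

*Proof.* Choose $C$ after $C_0$, so that $1/\kappa\le\lambda\le1/2500$. Consider one phase, starting at error $x$ and loss $L$. Let $z^*$ minimize $F$, and put
$$\gamma=F(0)-F(z^*),\qquad g_*=A(x+Pz^*).$$

*Step 1: good projections.* Let $Q=A(A+\lambda I)^{-1}$. Then $Q\preceq I$, $Q\preceq A/\lambda$ and $\operatorname{tr}Q\le r/C_0$.

We use the following consequence of [9]. For $a\geq1$, the empirical covariance of $r$ samples from $N(0,Q)$, with $Q\preceq I$, is within $C(\sqrt{h}+h)$ of $Q$ in operator norm with probability at least $1-e^{-a}$, where $h=(\operatorname{tr}Q+a)/r$. Take $a=r/C_0$. Together with a $\chi^2$ bound, this shows that the event
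$$\mathcal G=\Big\{\|Q^{1/2}(PP^\top-I)Q^{1/2}\|_{\rm op}\le\tfrac12,\ \ \operatorname{tr}(P^\top AP)\le2\operatorname{tr}A\Big\}$$
has probability at least $1-2e^{-cr}$.

On $\mathcal G$, the matrix $B=\lambda A^{-1}+PP^\top$ satisfies $\frac12Q^{-1}\preceq B\preceq\frac32Q^{-1}$. It follows that $M=P^\top AP\preceq2I$, so $F$ is 3-smooth. Moreover, for every $z$,
$$\|APz\|^2\le2\langle APz,BAPz\rangle=2\langle z,(\lambda M+M^2)z\rangle\le2\|(M+\lambda I)z\|^2.\tag{10}$$

*Step 2: the subspace contains a good step.* The full proximal step is $u=-(A+\lambda I)^{-1}Ax$. It decreases the proximal objective by $D=\frac12\langle u,(A+\lambda I)u\rangle$, and
$$D\ge\frac{L}{2\lambda\kappa},\qquad\lambda\|u\|^2\le2D .$$
Put $\chi=(PP^\top-I)u$. Its covariance is $(\|u\|^2I+uu^\top)/r$, so $\mathbb E\langle\chi,A\chi\rangle\le4D/C_0$. Expanding $F$ gives
$$\gamma\ge F(0)-F(P^\top u)=D+\tfrac\lambda2\big(\|P^\top u\|^2-\|u\|^2\big)-\tfrac12\langle\chi,A\chi\rangle .$$
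Therefore
$$\mathbb E[\gamma\mathbf 1_{\mathcal G}]\ge D\big(\Pr[\mathcal G]-\sqrt{2/r}-2/C_0\big)\ge0.9D.\tag{11}$$

Optimality gives $P^\top g_*=-\lambda z^*$, and hence $B(g_*+\lambda u)=\lambda\chi$. On $\mathcal G$, the bound $B\succeq\frac12Q^{-1}$ then yields
$$\|g_*+\lambda u\|^2\le4\lambda^2\langle\chi,Q\chi\rangle\le4\lambda\langle\chi,A\chi\rangle .$$
Consequently,
$$\mathbb E[\|g_*\|^2\mathbf 1_{\mathcal G}]\le5\lambda D.\tag{12}$$

*Step 3: momentum finds that step.* Fix $P$ in $\mathcal G$. Let $\bar g=A(x+Pw)$ be the true gradient at a query point. By (10), and because $\lambda\|z^*\|^2\le2\gamma$,
$$\|\bar g\|^2\le2\|g_*\|^2+4\|\nabla F(w)\|^2,\qquad\|P^\top\bar g\|^2\le4\lambda\gamma+2\|\nabla F(w)\|^2 .$$
The oracle (1) gives $\mathbb E\|P^\top G\|^2\le\rho\|P^\top\bar g\|^2+2\rho\|\bar g\|^2$. Thus Lemma 2.4 applies with $\rho'=11\rho$ and $\sigma^2=4\rho(\lambda\gamma+\|g_*\|^2)$.

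Since $F$ is quadratic, $\sqrt H$ is a norm of $(z-z^*,v-z^*)$. Rounding changes it by at most $\zeta\sqrt{2r}$. By Young's inequality, the rounded iteration satisfies
$$\mathbb EH^+\le(1-\theta/2)H+\frac{\sigma^2}{2\rho'^2}+\frac{6r\zeta^2}\theta .$$
Initially $H\le2\gamma$. At the end of the phase, therefore,
$$\mathbb EH\le\frac\gamma4+\frac{\lambda\gamma+\|g_*\|^2}{\sqrt\lambda}+\delta,\qquad\delta=\frac{12r\zeta^2}{\theta^2}.$$
The new loss satisfies $L^+\le L-\gamma+H$. Using (11), (12) and $\sqrt\lambda\le1/50$, we obtain
$$\mathbb E[L^+\mathbf 1_{\mathcal G}]\le L-\frac D2+\delta\le\Big(1-\frac1{4\lambda\kappa}\Big)L+\delta .$$

*Step 4: combine the phases.* Take $K=O(\lambda\kappa\log(\kappa/\varepsilon))$ phases, and choose $\zeta$ so that $4\lambda\kappa\delta=\varepsilon^2/(80\kappa)$. All $K$ projections are good with probability at least $0.95$. The expectation of the final loss, restricted to that event, is at most $\varepsilon^2/(40\kappa)$. By Markov's inequality, the probability that all projections are good and the final distance exceeds $\varepsilon$ is at most $0.05$. The number of steps is $K\lceil5/\theta\rceil=O(\rho\kappa\sqrt\lambda\log(\kappa/\varepsilon))$.

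Finally, $\|z\|^2+\|v\|^2\le8(H+\gamma)/\lambda$. Restricted to runs whose projections have been good so far, this has expectation $O(\kappa)$ at every step. Outside a further event of probability $0.05$, it is therefore $O(\kappa T)$ throughout. We stop the algorithm if this range is exceeded. Each stored entry then needs $O(\log(\rho\kappa r/\varepsilon))$ bits. ∎

On $\mathcal G$ we have $\|P\|_{\rm op}^2\le2\kappa$. Under Assumption 4.1, truncating updates at $2^d$ thus leaves the successful runs above unchanged, and Algorithm 1 fits Definition 3.1.

The instances of Section 4.1 have $\operatorname{tr}A=\Theta(d\log\kappa/\kappa)$. Ignoring logarithms in $\rho,\kappa,d,1/\varepsilon$, their complexity is as follows.

| Bits of state | Lower bound | Upper bound |
|---|---|---|
| $s\le d/\kappa$ | $\rho\kappa$ | $\rho\kappa$ (SGD) |
| $d/\kappa\le s\le d$ | $\rho d/s$ | $\rho\sqrt{\kappa d/s}$ (Algorithm 1) |

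## 6 Related Works

**Subspace Descent.** The guarantee in [1] concerns asymptotic convergence in continuous time. Kuruzov, Dorofeev and Gasnikov [10] prove obstructions to acceleration for subspace methods whose gradient windows and forgetting rates are fixed in advance. Theorem 4.4 places no such structure on the state or the update. To our knowledge, it is the first lower bound that nearly matches SGD's dependence on the condition number over all optimizers of the form (3) with sublinear state.

**Acceleration without Momentum.** With exact gradients, step-size schedules attain exponent $1/2$ in $\kappa$ on quadratics [7], and exponent about $0.786$ on smooth strongly convex functions [11]. Ma and Chen [12] proved a lower bound for predetermined nonnegative schedules. Liu and Ye [13] showed that the exponent of [11] is essentially optimal for schedules. Our bound has exponent 1 and allows adaptive nonlinear updates, but it assumes noise. By [7], some noise is necessary for such a bound on quadratics.

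**Memory Lower Bounds.** Woodworth and Srebro [14] posed the memory–query problem for convex optimization. The resulting tradeoffs, including [15, 16], concern nonsmooth functions and superlinear memory, with the iterate included in the memory. Here the iterate is free and the state is much smaller than $d$. Kim [17] limits the number of bits in each gradient message, whereas we leave the gradient uncompressed.

**Techniques.** Comparing volume contraction with a bit budget is the idea behind data-rate theorems in control [18, 19]. Gradually revealing a random matrix is standard in query lower bounds, for example [20]. The spectrum $1/i$ with noise covariance proportional to the Hessian comes from the noisy quadratic model of Zhang et al. [21]. The new step is Lemma 4.2, applied backward in time, which limits the contraction available through an uncompressed gradient.

## 7 Conclusion

On high-dimensional quadratics with multiplicative noise, under Assumption 4.1, an optimizer of the form (3) with at most $d/\kappa$ bits of state cannot improve the worst-case rate of SGD by more than $O(\log^3\kappa)$. On the hard instances, state becomes useful when its size passes the trace of the normalized Hessian, up to logarithms. Momentum in random subspaces suffices beyond that point.

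Four questions remain open.

1. What is the exact complexity for $d/\kappa\ll s\ll d$? Our bounds there do not match.
2. Can a different family of losses keep SGD optimal for states larger than $d/\kappa$?
3. What is the best exponent of $\kappa$ when $\rho$ is a constant?
4. Does the bound extend to decoupled weight decay, or to an output that averages the iterates? Neither is covered by (3).
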